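# A Least-Norm Proof of Closedness and Zero Duality Gap for a Class of Quasiconvex Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Flores-Bazán and Hadjisavvas on quasiconvex minimization over a closed convex subset of $\mathbb R^n$. The data are lower semicontinuous quasiconvex functions of the class $\mathcal C$, and the recession directions they share with the set form a subspace. The theorem states that the value function is lower semicontinuous at the origin, that the joint range is closed if the data are continuous, and that there is no duality gap if the optimal value is finite and the closed upper image is convex. We obtain all three assertions from one argument on points of least norm, followed for the last by the separation theorem. The proof also shows that polyhedral constraints and affine functions can be exempted from the subspace assumption.

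*Keywords:* Quasiconvexity, closed image, value function, duality gap, least-norm point.

*Mathematics Subject Classification:* 90C26, 90C30, 90C46.

## 1. Introduction

When a minimization problem is not coercive, the values of its data may converge along a sequence of points that escapes to infinity. One then wants to know whether the limit is achieved at some point. The stability of the optimal value and the absence of a duality gap both depend on the answer.

For quasiconvex data this question is treated by the main theorem of Flores-Bazán and Hadjisavvas [8, Theorem 5.2]. It concerns the problem

$$\mu\doteq\inf\{f(x): x\in C,\ g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $\mu$ is finite, $C\subseteq\mathbb R^n$ is closed and convex, and $f,g_1,\dots,g_m$ are lower semicontinuous (lsc), quasiconvex and in the class $\mathcal C$ recalled below. The cone $R_0$ of recession directions of $C$ along which none of these functions increases is assumed to satisfy $R_0\subseteq -R_0$. With $F=(f,g_1,\dots,g_m)$, the conclusions are that the value function is lsc at $0$, that there is no duality gap if $\overline{F(C)+\mathbb R^{1+m}_+}$ is convex, and that $F(C)$ is closed if $F$ is continuous.

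The only proof we know in this generality is the one in [8]. It describes $\mathcal C$ through a second asymptotic function $f^{qx}$, using results of [7, 11]. It then obtains a subsequence lemma by orthogonal decomposition along $R_0$, and uses that lemma to verify a semicontinuity criterion from [6]. The passage from semicontinuity to zero duality gap is taken as known.

We show directly that $F(C)+\mathbb R^{1+m}_+$ and, for continuous data, $F(C)$ are closed. Given a convergent sequence in either set, choose preimages $x_k$ of least norm. If they escaped in a direction $v$, then $x_k-v$ would be a shorter preimage. The semicontinuity follows because the first set, being closed, is the epigraph of the value function. Apart from compactness in $\mathbb R^n$, the only result used without proof is the separation of a point from a closed convex set.

Choosing points of least norm is a classical device. It underlies Auslender's closedness criteria for linear images ([1], [2, Section 2.3]) and the intersection theorems of Bertsekas and Tseng [3]. It also appears in [8, Theorem 4.1 and Proposition 4.2], for the minimization of a single function. Our contribution is to apply it to the preimages under $F$, where it replaces the steps listed above.

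Section 2 fixes the notation and Section 3 contains the proof. Section 4 relaxes the assumption on $R_0$ for polyhedral and affine data.

## 2. Notation and preliminary facts

The norm is Euclidean, and inequalities between vectors are componentwise. For $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $\lambda\in\mathbb R$, put

$$\operatorname{dom}h\doteq\{x:h(x)<+\infty\},\qquad S_\lambda(h)\doteq\{x:h(x)\le\lambda\}.$$

Thus $h$ is lsc and quasiconvex exactly when every $S_\lambda(h)$ is closed and convex.

The *asymptotic cone* $S^\infty$ of $S\subseteq\mathbb R^n$ consists of the limits $v=\lim x_k/t_k$ with $x_k\in S$ and $t_k\to+\infty$. If $S$ is closed and convex, then

$$x\in S,\ v\in S^\infty,\ t\ge0\ \Longrightarrow\ x+tv\in S,\tag{2}$$

because $x+tv$ is the limit of the points $(1-t/t_k)x+(t/t_k)x_k$, which lie in $S$ for large $k$.

The *zero-scale asymptotic function* [8] of a proper function $h$ is

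$$h^\infty_{0,q}(v)\doteq\sup_{x\in\operatorname{dom}h}\ \sup_{t>0}\ \big(h(x+tv)-h(x)\big).$$

It enters the hypotheses only through its zeros:

$$h^\infty_{0,q}(v)=0\iff h(x+tv)\le h(x)\quad\forall x\in\operatorname{dom}h,\ \forall t\ge0.\tag{3}$$

Indeed, the right-hand side says that $h^\infty_{0,q}(v)\le0$. In that case, $k$ equal steps from $x\in\operatorname{dom}h$ to $x+v$ give $h(x+v)-h(x)\le k\,h^\infty_{0,q}(v)$ for every $k$, which excludes a negative value (this is the argument of [8, Proposition 3.1(b)]).

The following class comes from [9].

**Definition 2.1.** A function $h$ is in $\mathcal C$ if, whenever $x\in\operatorname{dom}h$ and $0\ne v\in(\operatorname{dom}h)^\infty$, the function $t\mapsto h(x+tv)$ on $[0,+\infty[$ is nonincreasing or tends to $+\infty$.

## 3. Closed images and zero duality gap

Let $J\doteq\{1,\dots,m\}$, $J_0\doteq J\cup\{0\}$ and $g_0\doteq f$. The data of (1) are subject to the following assumption.

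**(H)** The set $C\subseteq\mathbb R^n$ is closed and convex. The functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $g_i:\mathbb R^n\to\mathbb R$, $i\in J$, are lsc, quasiconvex and in $\mathcal C$. The set $D\doteq C\cap\operatorname{dom}f$ is nonempty.

The last requirement is automatic when $\mu\in\mathbb R$. Write $G\doteq(g_1,\dots,g_m)$ and $F\doteq(f,G)$. Images are taken in $\mathbb R^{1+m}$, so $F(C)$ means $F(D)$. The value function and the dual value are

$$\psi(a)\doteq\inf\{f(x):x\in C,\ G(x)\le a\},\qquad \nu\doteq\sup_{\Lambda\in\mathbb R^m_+}\inf_{x\in C}\{f(x)+\Lambda^\top G(x)\},$$

where $a\in\mathbb R^m$ and $\inf\emptyset=+\infty$. In particular $\mu=\psi(0)$. Finally,

$$R_0\doteq\{v\in C^\infty:(g_i)^\infty_{0,q}(v)=0\ \ \forall i\in J_0\}.$$

**Lemma 3.1.** *Assume (H) and $R_0\subseteq-R_0$. Let either $P=\mathbb R^{1+m}_+$, or $P=\{0\}$ with $F|_D$ continuous. Then $F(C)+P$ is closed.*

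**Proof.** Put $T(z)\doteq\{x\in D: z\in F(x)+P\}$. The graph of $T$ is closed. Indeed, if $x_k\in T(z_k)$ and $(x_k,z_k)\to(x,z)$, then $x\in C$, and $F(x)\le z$ by lower semicontinuity. Hence $x\in D$, and when $P=\{0\}$ continuity gives $F(x)=z$.

Let $z_k\in F(C)+P$ converge to $z$, and let $x_k$ be a point of least norm in the nonempty closed set $T(z_k)$. Any cluster point of $(x_k)$ lies in $T(z)$ and proves that $z\in F(C)+P$. Suppose there is none. Then $\|x_k\|\to+\infty$ and, after passing to a subsequence, $x_k/\|x_k\|\to v\in C^\infty$ with $\|v\|=1$.

Fix $i\in J_0$ and $x\in\operatorname{dom}g_i$. Since $F(x_k)\le z_k$, some sublevel set $S_\lambda(g_i)$ contains $x$ and all the $x_k$. Thus $v\in(S_\lambda(g_i))^\infty\subseteq(\operatorname{dom}g_i)^\infty$, and (2) gives $g_i(x+tv)\le\lambda$ for all $t\ge0$. As $g_i\in\mathcal C$, the function $t\mapsto g_i(x+tv)$ must be nonincreasing. Since $i$ and $x$ were arbitrary, $v\in R_0$ by (3).

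By assumption $-v\in R_0$ as well. So (2) gives $x_k-v\in C$, and (3), applied first to $-v$ and then to $v$, gives $F(x_k-v)\le F(x_k)\le F(x_k-v)$. Consequently

$$x_k-v\in T(z_k).\tag{4}$$

But $v^\top x_k\to+\infty$, so for large $k$

$$\|x_k-v\|^2=\|x_k\|^2-2v^\top x_k+1<\|x_k\|^2 .$$

This contradicts the choice of $x_k$. $\square$

The next statement contains [8, Theorem 5.2]. Earlier versions of part (b) are in [4] for convex functions, and in [9, 11, 12] under semistrict quasiconvexity or a variant of it. The separation argument in part (a) is the standard one. For a general study of closedness conditions in duality with nonconvex data, see [5].

**Theorem 3.2.** *Assume (H) and $R_0\subseteq-R_0$.*

(a) *The function $\psi$ is lsc on $\mathbb R^m$, and the infimum $\psi(a)$ is attained whenever it is finite. If moreover $\mu\in\mathbb R$ and $\overline{F(C)+\mathbb R^{1+m}_+}$ is convex, then $\mu=\nu$.*

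(b) *If $F|_D$ is continuous, in particular if $f$ and all the $g_i$ are continuous, then $F(C)$ is closed.*

**Proof.** (a): The set $E\doteq F(C)+\mathbb R^{1+m}_+$ is closed by Lemma 3.1, and $E+\mathbb R^{1+m}_+=E$. Since $\psi(a)=\inf\{r:(r,a)\in E\}$, it follows that for every real $r$,

$$\psi(a)\le r\iff(r,a)\in E.\tag{5}$$

Hence the sublevel sets of $\psi$ are closed, that is, $\psi$ is lsc. If $\psi(a)$ is finite, taking $r=\psi(a)$ in (5) yields a minimizer.

Now let $\mu$ be finite and $\overline E=E$ be convex, and take a real $r<\mu$. By (5), $(r,0)\notin E$ and $(\mu,0)\in E$. A point outside a nonempty closed convex set is strongly separated from it [13, Corollary 11.4.2], so there is $(\lambda_0,\Lambda)\in\mathbb R\times\mathbb R^m$ with

$$\lambda_0r<\inf_{(s,a)\in E}\ (\lambda_0s+\Lambda^\top a).$$

From $E+\mathbb R^{1+m}_+=E$ we get $\Lambda\ge0$. From $(\mu,0)\in E$ we get $\lambda_0r<\lambda_0\mu$, so $\lambda_0>0$, and we may scale to $\lambda_0=1$. Since $F(D)\subseteq E$ and $f=+\infty$ on $C\setminus D$,

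$$r<\inf_{x\in C}\{f(x)+\Lambda^\top G(x)\}\le\nu.$$

Letting $r\uparrow\mu$ gives $\mu\le\nu$. Conversely $\nu\le\mu$, because $\Lambda^\top G(x)\le0$ for every $\Lambda\ge0$ and every feasible $x$.

(b): Take $P=\{0\}$ in Lemma 3.1. $\square$

**Remark 3.3.** The step shared with [8, Lemma 5.1] is the use of convex combinations, as in (2), to bound $g_i$ on a ray. Here that bound is obtained from every point of $\operatorname{dom}g_i$, so Definition 2.1 applies as it stands and $f^{qx}$ is not needed. We do not project onto $R_0^\perp$, so we need not know that $R_0$ is closed under addition. The criterion [6, Theorem 5.1] is replaced by (5).

## 4. Polyhedral constraints and affine data

The inclusion $R_0\subseteq-R_0$ served only to obtain (4), and (4) is needed only for large $k$. For linear inequalities this step back is always possible. This is the familiar retractiveness of polyhedra [2, 3]; compare [13, Theorem 27.3] for convex minimization. It gives the extension below. Other conditions for the semicontinuity of $\psi$ under quasiconvexity were obtained in [10]. We have not compared them with (6), and we claim no priority for the extension.

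**Theorem 4.1.** *Assume (H), and let $C=C_1\cap Q$ with $C_1$ closed and convex and $Q$ a polyhedron. Let $I\subseteq J_0$ be such that $g_i$ is affine on $\mathbb R^n$ for each $i\in I$. Then Lemma 3.1 and Theorem 3.2 remain true when $R_0\subseteq-R_0$ is replaced by*

$$v\in R_0\ \Longrightarrow\ -v\in C_1^\infty\ \text{ and }\ (g_i)^\infty_{0,q}(-v)=0\quad\forall i\in J_0\setminus I.\tag{6}$$

**Proof.** Take $z_k$, $x_k$ and $v\in R_0$ as in the proof of Lemma 3.1. It suffices to prove (4) for large $k$. As before, (6) gives $x_k-v\in C_1$ and $g_i(x_k-v)=g_i(x_k)$ for $i\notin I$.

Let $h(x)=p^\top x+c$ be bounded above on $(x_k)$. Then $p^\top v=\lim h(x_k)/\|x_k\|\le0$, which leaves two cases:

- (i) $p^\top v=0$, and $h(x_k-v)=h(x_k)$ for all $k$;
- (ii) $p^\top v<0$, and both $h(x_k)$ and $h(x_k-v)$ tend to $-\infty$.

Applied to the finitely many inequalities defining $Q$, this shows that $x_k-v\in Q$ for large $k$. Applied to $g_i$, $i\in I$, it shows that $F(x_k-v)\le z_k$ for large $k$, since $(z_k)$ is bounded. This settles the case $P=\mathbb R^{1+m}_+$. If $P=\{0\}$, each sequence $(g_i(x_k))$ converges, so (i) holds for every $g_i$ with $i\in I$, and $F(x_k-v)=z_k$. $\square$

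Condition (6) follows from $R_0\subseteq-R_0$, since $C^\infty\subseteq C_1^\infty$. The converse fails.

**Example 4.2.** Let $C=Q=\mathbb R^2_+$, $C_1=\mathbb R^2$, $f(x_1,x_2)=\sqrt{|x_1-x_2|}$ and $g_1(x_1,x_2)=1-x_1$. Both functions are continuous, quasiconvex and in $\mathcal C$. The cone $R_0=\{(t,t):t\ge0\}$ is not a subspace, so Theorem 3.2 does not apply. However, $f$ is constant on every line parallel to $(1,1)$, so (6) holds with $I=\{1\}$. $\square$
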